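# SpecSweep: Near-Optimal Communication for Convex Federated Learning under Cross-Band Hessian Dissimilarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal communication bounds for federated learning depend on the Hessian dissimilarity $\delta$, which ignores where in the spectrum the clients disagree. We show that only part of this disagreement is expensive. At each point, split the parameter space into bands by the curvature of the global objective. Let $\delta_\perp\le\delta$ measure the drift that a move in flat bands induces in stiffer bands. For $K$ convex $C^2$ clients with a smooth, $\mu$-strongly convex average and exact local proximal steps, we give methods that need $\tilde O(K+K^{3/4}\sqrt{\delta_\perp/\mu})$ expected client contacts or $\tilde O(\sqrt K+K^{1/4}\sqrt{\delta_\perp/\mu})$ rounds. The smoothness constant enters only through logarithms. If the client Hessians commute at each point, then $\delta_\perp=0$, however different their eigenvalues are and however their eigenvectors move. When the smoothness constant is large enough, both bounds are optimal up to logarithms among span methods. The lower bound on contacts assumes that their order is independent of the objectives.

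## I. Introduction

In federated learning, $K$ clients minimize the average of their objectives while communicating as little as possible. The obstacle is client drift, and its standard measure is the Hessian dissimilarity $\delta$. For a $\mu$-strongly convex objective, the optimal costs are $\tilde\Theta(1+\sqrt{\delta/\mu})$ rounds [2]–[4] and $\tilde\Theta(K+K^{3/4}\sqrt{\delta/\mu})$ client contacts [5], [6]. If the clients disagree in the stiffest directions, then $\delta$ is comparable to the smoothness constant $L$. The round bound is then no better than that of accelerated gradient descent.

Yuan et al. [1] observed that drift is spread very unevenly over the Fourier bands of a flattened gradient. Their method, SpecGradFilter, discards the dominant band and performs well empirically. Its guarantee assumes that the remaining bands always retain a fixed fraction of the global gradient. Near a nondegenerate minimizer this fails for every nontrivial fixed projector. The method also depends on the parameter layout, and its authors leave open filters that adapt to the client and to the stage of training.

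This raises a basic question. Can the spectral structure of drift save communication when no band may be discarded and nobody knows the bands?

We answer it for convex problems, taking the bands to be those of the global Hessian at the current point. Drift that stays within its band can be as large as $L$, and it contributes only logarithms of $L$ to the cost. Our contributions are as follows.

- We introduce the *cross-band dissimilarity* $\delta_\perp\le\delta$. It is a pointwise condition, so the bands may rotate arbitrarily. We do not assume quadratic objectives or Lipschitz Hessians.
- We propose SpecSweep, in which each client filters through its own curvature while the cutoff sweeps the spectrum. With exact local proximal steps, it attains the optimal contact bound with $\delta_\perp$ in place of $\delta$, up to logarithms. It also gives a round bound and a guarantee for weakly convex clients.
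- We prove lower bounds for span methods that match the convex upper bounds up to logarithms. The round lower bound comes from the approximate degree of the OR function.

## II. Related Work

### A. Communication Complexity under Heterogeneity

Arjevani and Shamir [2] proved the round lower bound in terms of $\delta$, and it is attained in [3], [4]. Khaled and Jin [5] and Lin et al. [6] settled the number of contacts. SCAFFOLD [7] has recently been analyzed under the same measure [8]. Other guarantees need the client gradients themselves to be close to the global gradient [9], or need one client whose curvature resembles the global curvature in every direction [10]. We assume neither.

### B. From Fixed Filters to Moving Cutoffs

Wang [11] determined the bias that a fixed spectral filter must incur without control variates. The closest precursor of our result is the alternating direction implicit method [12]. For two *commuting matrices*, a cycle of step sizes solves the linear system in $O(\log(L/\mu)\log(1/\varepsilon))$ iterations. Its analysis uses a fixed common eigenbasis. To our knowledge, no bound of this kind has been published for non-quadratic objectives with moving eigenvectors. Kelner et al. [13] study objectives that split over unknown orthogonal scales, but with a gradient oracle.

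We use several known tools:

- the local update of FedDyn [14], with decreasing steps as in accelerated splitting [15];
- sampled proximal steps with control variates [5];
- geometrically growing regularization, used by Allen-Zhu [16] to make gradients small;
- the outer acceleration of Monteiro and Svaiter [17];
- the polynomial method [18], [19] and hidden chains [2], [20] for the lower bounds.

## III. Measuring Client Drift across Spectral Bands

### A. Preliminaries

Let $F=\frac1K\sum_kF_k$ on $\mathbb R^d$, and write $H_k=\nabla^2F_k(w)$ and $H=\nabla^2F(w)$.

**Assumption A.** Each $F_k$ is convex and $C^2$. At every $w$, we have $\mu I\preceq H\preceq LI$ with $\mu>0$, and $H_k\preceq\chi H$ for all $k$.

The last condition always holds with $\chi=K$, so we take $1\le\chi\le K$. Put $\kappa=L/\mu$. For one vector per client, write $\|v_k\|_{\rm av}^2=\frac1K\sum_k\|v_k\|^2$. The usual averaged Hessian dissimilarity is
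$$\delta=\sup_{w,\ \|v\|\le1}\|(H_k-H)v\|_{\rm av}.$$

A *contact* is an exchange between the server and one client. A *round* contacts all clients in parallel. Our methods send $O(1)$ vectors per contact. Starting from $w^0$, we call $w$ an *$\varepsilon$-solution* if
$$F(w)-F^*\le\varepsilon\mu\|w^0-w^*\|^2 .$$

### B. Our Observation: Only Cross-Band Drift Is Expensive

Let $\Pi_{\le\theta}$ be the spectral projector of $H$ onto eigenvalues at most $\theta$, and let $\Pi_{>\theta}=I-\Pi_{\le\theta}$. Define
$$
\boxed{\ \delta_\perp=\sup_{w,\ \theta>0,\ \|v\|\le1}\big\|\Pi_{>2\theta}\,H_k\,\Pi_{\le\theta}\,v\big\|_{\rm av}\ }
$$
Thus we move the model in directions of curvature at most $\theta$, and count only the change in client gradients that lands above $2\theta$. Since $\Pi_{>2\theta}H\Pi_{\le\theta}=0$, we have $\delta_\perp\le\delta$. The diagnostic in [1] decomposes gradients in a fixed Fourier basis. Ours decomposes gradient *changes* in the moving eigenbasis of $H$.

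**Proposition III.1.** Suppose Assumption A holds. In each part below, the hypothesis is required at every $w$, and the subspaces and matrices may depend on $w$.

(a) If $\mathbb R^d$ splits into orthogonal subspaces that are invariant under all $H_k$, and $H$ has condition number at most 2 on each, then $\delta_\perp=0$. This holds whenever every $H_k$ commutes with $H$.

(b) Suppose $H_k=A_k+E_k$, where the $A_k\succeq0$ commute with one another, $A_k\preceq\frac mK\sum_jA_j$, and $\|E_k\|\le\alpha$. Then $\delta_\perp\le7\sqrt m\,\alpha$.

(c) If $\|(H_kH-HH_k)v\|_{\rm av}\le\gamma^2\|v\|$ for all $v$, then $\delta_\perp\le3\chi^{1/4}\gamma$.

Part (a) covers least-squares deconvolution with a different circular blur at each client. It covers sums of smooth convex functions of the coordinates in a shared unknown orthonormal basis. It also covers trace functions $\operatorname{tr}\phi_k(W)$ of a symmetric matrix, whose Hessian eigenvectors move with $W$. Linear terms may be added freely. In all three cases, $\delta$ can be of order $L$.

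The next lemma turns this local information into a global inequality. For $\lambda>0$ and $z\in\mathbb R^d$, set
$$
G_k=F_k+\tfrac\lambda2\|\cdot-z\|^2,\qquad G=\tfrac1K\sum_kG_k,\qquad B=11\sqrt\chi+3\delta_\perp/\lambda .
$$

**Lemma III.2.** Under Assumption A, with $\mu=0$ allowed, all $x,y$ satisfy
$$
\|\nabla G_k(x)-\nabla G_k(y)\|_{\rm av}\le B\,\|\nabla G(x)-\nabla G(y)\|. \tag{1}
$$

For linear operators, (1) resembles the maximal regularity of commuting sums [21]. The nonlinear case follows by integrating along the curve on which the *global gradient* moves in a straight line.

## IV. Methodology

### A. Realizations of the Sweep

The method uses $\mu$, $L$, $\chi$ and an upper bound on $\delta_\perp$. Set
$$
J=\lceil\log_2(7+7L/\lambda)\rceil,\qquad \eta=\frac1{2304\,(J+1)B^2}.
$$

**Stage solvers.** A stage approximately minimizes the average of $1/\tau$-strongly convex functions $\Psi_k$, starting from a point $r^0$. It returns $r^N$, computed in one of two ways.

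*Full participation.* Take $N=\lceil2/\sqrt\eta\rceil$, $h_k^0=0$ and $s_n=2\tau/(n+2)$. Iterate
$$
\begin{aligned}
r_k^{n+1}&=\arg\min_r\ \Psi_k(r)-\langle h_k^n,r\rangle+\tfrac1{2s_n}\|r-r^n\|^2,\\
r^{n+1}&=\tfrac1K\textstyle\sum_kr_k^{n+1},\qquad
h_k^{n+1}=h_k^n+(r^{n+1}-r_k^{n+1})/s_n .
\end{aligned}\tag{2}
$$

*Client sampling.* Take $N=\lceil1/\eta\rceil$. Draw $k_n$ independently and uniformly, and iterate
$$
r^{n+1}=\arg\min_r\ \Psi_{k_n}(r)+\tfrac{n+1}{2\tau}\|r-r^n\|^2. \tag{3}
$$

**Algorithm 1: SpecSweep**

*Sweep$(a)$*, for the current center $z$:

1. Contact all clients to obtain $g=\nabla G(a)$. Put $c_k=\nabla G_k(a)-g$ and $x_{-1}=a$.
2. For $j=0,\dots,J$, let $\tau_j=7\cdot2^{-j}/\lambda$. Obtain $x_j$ by running (2) or (3) from $x_{j-1}$, with $\tau=\tau_j$ and
$$\Psi_k(r)=G_k(r)-\langle c_k,r\rangle+\tfrac1{2\tau_j}\|r-x_{j-1}\|^2 .$$
3. Contact all clients to obtain $\nabla G(x_J)$. If its norm is at most $\|g\|/2$, the sweep *succeeds* and returns $x_J$. Otherwise it returns $a$.

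*Solve$(z)$*: starting from $a=z$, repeat $a\leftarrow\mathrm{Sweep}(a)$ until $J$ sweeps have succeeded. Return $a$.

*Main loop*: set $w=w^0$ and $M=\lceil\sqrt{8\lambda/\mu}\rceil$. Repeat the following $\lceil\log_2(1/\varepsilon)\rceil$ times, then output $w$.

1. Set $y_0=v_0=w$.
2. For $i=0,\dots,M-1$, compute
$$
z_i=\frac{iy_i+2v_i}{i+2},\qquad y_{i+1}=\mathrm{Solve}(z_i),\qquad v_{i+1}=v_i-\frac{i+1}{2\lambda}\nabla F(y_{i+1}).
$$
3. Set $w=y_M$.

With (3), clients keep no state, because a client can recompute $c_k$ from $a$, $z$ and $g$.

### B. The Spectral Filtering View

On a quadratic, a local proximal step of size $s$ applies the filter $(I+sH_k)^{-1}$. It suppresses the directions in which that client's curvature exceeds $1/s$. During a sweep, this cutoff rises from about $\lambda$ to beyond $L$. A suppressed band is therefore released at a later stage, and no retention assumption is needed. The method computes no transform or eigenvector and does not depend on the parameter layout.

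### C. Theoretical Analysis

All proofs are in the supplementary material below.

**Theorem IV.1 (Upper bounds).** Suppose Assumption A holds, local subproblems are solved exactly, and $\varepsilon\le1/2$. Then SpecSweep returns an $\varepsilon$-solution.

(a) With full participation and $\lambda=\mu+\delta_\perp/\sqrt\chi$, the number of rounds is
$$
O\Big(\big(\sqrt\chi+\chi^{1/4}\sqrt{\delta_\perp/\mu}\big)\log^{5/2}(2\kappa)\,\log\tfrac1\varepsilon\Big).
$$

(b) With client sampling and $\lambda=\mu+\delta_\perp/\sqrt K$, the expected number of contacts is
$$
O\Big(\big(K+K^{3/4}\sqrt{\delta_\perp/\mu}\big)\log^{3}(2\kappa)\,\log\tfrac1\varepsilon\Big).
$$

**Corollary IV.2 (Weakly convex clients).** Let $\omega>0$. Suppose the functions $F_k+\frac\omega2\|\cdot\|^2$ satisfy Assumption A with $\mu=0$, and let $L,\chi,\delta_\perp$ refer to these shifted functions. If $F(w^0)-\inf F\le\Delta$ and local subproblems are solved exactly, a point with $\|\nabla F\|\le\varepsilon$ can be found in
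$$
O\Big(\Big(\sqrt\chi+\frac{(\sqrt\chi\,\omega+\delta_\perp)\Delta}{\varepsilon^2}\Big)\log^{5/2}\big(2+\tfrac L\omega\big)\Big)
$$
rounds.

For the lower bounds we use a subspace version of the model in [2]. A *span method* starts at $w^0=0$ and obeys two rules.

- The server's messages and output lie in the span of the vectors it has received.
- The replies of client $k$ lie in the smallest linear subspace that contains everything it has received and is mapped into itself by $\nabla F_k$.

Local computation and the number of vectors per message are unlimited. On quadratics, this model includes FedAvg, FedProx, SCAFFOLD, FedDyn and SpecSweep.

**Theorem IV.3 (Lower bounds).** There is an absolute constant $c>0$ with the following property. Let $\mu>0$ and $\delta_0\ge0$. Let $\chi\ge2$ be an integer dividing $K$, and let $L\ge21\chi\mu+\sqrt\chi\,\delta_0$.

(a) There is a quadratic instance satisfying Assumption A with $\delta_\perp\le\delta_0$ on which no span method finds a $\frac1{50}$-solution within
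$$c\big(\sqrt\chi+\chi^{1/4}\sqrt{\delta_0/\mu}\big)$$
rounds.

(b) Let $\chi=K$. Fix a span method whose order of contacts, possibly random, is independent of the objectives. There is a quadratic instance satisfying Assumption A with $\delta_\perp\le\delta_0$ on which, with probability at least $1/2$, the method finds no $\frac1{50}$-solution within
$$c\big(K+K^{3/4}\sqrt{\delta_0/\mu}\big)$$
contacts.

**Discussion.** For convex $C^2$ clients, Theorem IV.1(b) replaces $\delta$ by $\delta_\perp$ in the optimal bound of [5], [6], at the cost of logarithms. If the Hessians commute pointwise, $\tilde O(K)$ contacts suffice, although the bound in terms of $\delta$ can be polynomial in $\kappa$. For two such clients, the round bound falls from $\sqrt\kappa$ to $\log^{5/2}(2\kappa)$.

For many clients, the round bound pays a factor in $\chi$, so it does not always improve on $\sqrt{\delta/\mu}$. Theorem IV.3(a) shows that span methods cannot avoid this factor. They need $\Omega(\sqrt K)$ rounds even on some exactly commuting instances.

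## V. Conclusion

We determined, up to logarithms, the communication that span methods need for strongly convex federated learning under a bound on cross-band dissimilarity. Spectral structure gives provable savings without a known basis and without discarding any band.

The results have limitations. The upper bounds assume exact local solves and known parameters, and we have not optimized the logarithms. The lower bounds do not cover arbitrary protocols, including those that apply a filter in a fixed external basis. We report no experiments, and whether $\delta_\perp$ is small for deep networks remains open.

## Supplementary Material

### A. Proof of Proposition III.1

We first record two estimates. If $S\succeq bI$ and $0\preceq T\preceq aI$ with $a<b$, then $b\|X\|\le\|SX\|\le\|SX-XT\|+a\|X\|$. This gives the Davis–Kahan bound [22]
$$
\|X\|\le\frac{\|SX-XT\|}{b-a}. \tag{4}
$$
Next, let $Q$ be a spectral projector of $H$ onto eigenvalues at most $\theta'$, and let $v=\Pi_{\le\theta}v$. Then
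$$\|QH_kv\|^2\le\|QH_kQ\|\,\langle v,H_kv\rangle\le\chi\theta'\langle v,H_kv\rangle .$$
Averaging over $k$ gives
$$
\|QH_kv\|_{\rm av}\le\sqrt{\chi\theta'\theta}\,\|v\|. \tag{5}
$$

*(a)* The projectors $\Pi_{\le\theta}$ respect the splitting. A summand that contains an eigenvalue at most $\theta$ lies in the range of $\Pi_{\le2\theta}$, and each $H_k$ preserves it. So $\Pi_{>2\theta}H_k\Pi_{\le\theta}=0$. In the commuting case, use the eigenspaces of $H$.

*(b)* Let $A$ be the average of the $A_k$, so that $\|H-A\|\le\alpha$. By commutativity $A_k^2\preceq mAA_k$. Hence $\|A_ku\|_{\rm av}\le\sqrt m\,\|Au\|$ for all $u$.

Let $R$ be the spectral projector of $A$ onto $[0,3\theta/2]$. By (4),
$$
\|\Pi_{>2\theta}R\|\le2\alpha/\theta,\qquad\|(I-R)\Pi_{\le\theta}\|\le2\alpha/\theta .
$$
Take $v=\Pi_{\le\theta}v$ with $\|v\|\le1$. Since $A_k$ commutes with $R$,
$$
\|\Pi_{>2\theta}A_kRv\|_{\rm av}\le\frac{2\alpha}\theta\cdot\sqrt m\cdot\frac{3\theta}2=3\sqrt m\,\alpha .
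$$
Also $\|A(I-R)v\|\le\|(I-R)Hv\|+\alpha\le3\alpha$, so $\|A_k(I-R)v\|_{\rm av}\le3\sqrt m\,\alpha$. Finally, $\|E_kv\|_{\rm av}\le\alpha$. Adding the three bounds and using $m\ge1$ proves the claim.

*(c)* By (a), we may assume $\gamma>0$. Put $\theta_*=\gamma\chi^{-1/4}$ and $\theta'=\max(2\theta,\theta_*)$. Apply (4) to the vertical stack of the matrices $\Pi_{>\theta'}H_k\Pi_{\le\theta}/\sqrt K$. Its norm is at most $\gamma^2/(\theta'-\theta)\le2\gamma^2/\theta_*$.

The remaining band $(2\theta,\theta']$ is nonempty only if $2\theta<\theta_*$. By (5), it then contributes at most $\sqrt\chi\,\theta_*$. The total is $3\chi^{1/4}\gamma$. ∎

### B. Proof of Lemma III.2

**Step 1: a pointwise bound.** Fix $w$ and $v$. For $j\ge0$ let $\theta_j=2^j\lambda$. Put $Q_0=\Pi_{\le\lambda}$ and $Q_j=\Pi_{\le\theta_j}-\Pi_{\le\theta_{j-1}}$ for $j\ge1$. Let $a_j=\theta_j\|Q_jv\|$. On the range of $Q_j$ we have $H+\lambda\succeq\theta_j/2$, so
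$$\|a\|_2\le2\|(H+\lambda)v\| .$$
Decompose
$$
H_kv=\sum_j\Pi_{>2\theta_j}H_kQ_jv+\sum_iQ_i\sum_{j\ge i-1}H_kQ_jv .
$$
The first sum has averaged norm at most
$$\delta_\perp\sum_j\frac{a_j}{\theta_j}\le\frac{2\delta_\perp}{\sqrt3\,\lambda}\|a\|_2 .$$
In the second sum, the terms indexed by $i$ are orthogonal. By (5), the $i$th has averaged norm at most $\sqrt\chi\sum_{j\ge i-1}2^{(i-j)/2}a_j$. Since $\sum_{l\le1}2^{l/2}<5$, Young's convolution inequality bounds the second sum by $5\sqrt\chi\,\|a\|_2$.

Combining these bounds with $\lambda\|v\|\le\|(H+\lambda)v\|$ gives
$$
\|(H_k+\lambda)v\|_{\rm av}\le B\,\|(H+\lambda)v\|. \tag{6}
$$

**Step 2: integration.** Since $G$ is $C^2$ and strongly convex, $\nabla G$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Put $b=\nabla G(x)-\nabla G(y)$, and define
$$w(t)=(\nabla G)^{-1}\big(\nabla G(y)+tb\big),\qquad 0\le t\le1 .$$
Then $(H+\lambda)w'(t)=b$, where $H$ is evaluated at $w(t)$. By (6),
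$$\big\|\tfrac d{dt}\nabla G_k(w(t))\big\|_{\rm av}\le B\|b\| .$$
Integrating over $t$ proves (1). ∎

### C. Proofs of Theorem IV.1 and Corollary IV.2

In stage $j$, let $\hat x_j$ be the exact minimizer of $\frac1K\sum_k\Psi_k$. The $c_k$ have mean zero, so
$$
u_j:=\nabla G(\hat x_j)=(x_{j-1}-\hat x_j)/\tau_j .
$$
Put $e_j=x_j-\hat x_j$ and $\sigma_j=\|\nabla G_k(\hat x_j)-c_k\|_{\rm av}$.

**Lemma C.1 (One stage).** Both stage solvers satisfy $\mathbb E[\|e_j\|^2\mid x_{j-1}]\le\eta\,\tau_j^2\sigma_j^2$.

*Proof.* Drop the index $j$, and let $h_k^*=\nabla\Psi_k(\hat x)=\nabla G_k(\hat x)-c_k-u$. These vectors have mean zero, so
$$
\sigma^2=\|u\|^2+\|h_k^*\|_{\rm av}^2,\qquad\|r^0-\hat x\|=\tau\|u\| .
$$

For (2), write $d_k=\nabla\Psi_k(r_k^{n+1})$. Local optimality gives
$$
\frac{r^n-\hat x}{s_n}+(h_k^n-h_k^*)=\frac{r_k^{n+1}-\hat x}{s_n}+(d_k-h_k^*).
$$
The $h_k^n$ have mean zero, and the update gives $h_k^{n+1}=d_k-\frac1K\sum_id_i$.

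Square the displayed identity and average over $k$. On the left, the cross term vanishes. On the right, strong convexity gives
$$\langle r_k^{n+1}-\hat x,\,d_k-h_k^*\rangle\ge\|r_k^{n+1}-\hat x\|^2/\tau .$$
Averaging the $r_k^{n+1}$ and centering the $d_k$ can only decrease the remaining norms. Hence
$$
\frac{\|r^n-\hat x\|^2}{s_n^2}+\|h_k^n-h_k^*\|_{\rm av}^2\ge
\Big(\frac1{s_n^2}+\frac2{s_n\tau}\Big)\|r^{n+1}-\hat x\|^2+\|h_k^{n+1}-h_k^*\|_{\rm av}^2 .
$$
The factor in parentheses is at least $s_{n+1}^{-2}$, and $s_0=\tau$. Telescoping gives
$$\|r^N-\hat x\|^2\le s_N^2\sigma^2\le\eta\tau^2\sigma^2 .$$

For (3), let $s=\tau/(n+1)$ and $k=k_n$. Local optimality gives
$$
r^n-\hat x-sh_k^*=r^{n+1}-\hat x+s\big(\nabla\Psi_k(r^{n+1})-h_k^*\big).
$$
By strong convexity, the right side has norm at least $(1+s/\tau)\|r^{n+1}-\hat x\|$. Squaring and taking expectations gives
$$
(n+2)^2\,\mathbb E\|r^{n+1}-\hat x\|^2\le(n+1)^2\,\mathbb E\|r^n-\hat x\|^2+\tau^2\|h_k^*\|_{\rm av}^2 .
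$$
Summing gives $\mathbb E\|r^N-\hat x\|^2\le\tau^2\sigma^2/N\le\eta\tau^2\sigma^2$. ∎

**Lemma C.2 (One sweep).** We have $\mathbb E\|\nabla G(x_J)\|^2\le\|g\|^2/8$. Thus a sweep always succeeds under (2), and succeeds with probability at least $1/2$ under (3).

*Proof.* Strong convexity gives $\langle g-u_0,\tau_0u_0\rangle\ge\lambda\tau_0^2\|u_0\|^2$. Since $\lambda\tau_0=7$, it follows that $\|u_0\|\le\|g\|/8$.

Next, $\hat x_{j+1}-\hat x_j=e_j-\tau_{j+1}u_{j+1}$. Monotonicity of $\nabla G$ gives
$$
\langle u_{j+1}-u_j,\,u_{j+1}\rangle\le\langle u_{j+1}-u_j,\,e_j/\tau_{j+1}\rangle .
$$
Twice the left side equals $\|u_{j+1}\|^2-\|u_j\|^2+\|u_{j+1}-u_j\|^2$. Twice the right side is at most $\|u_{j+1}-u_j\|^2+\|e_j\|^2/\tau_{j+1}^2$. Therefore
$$
\|u_{j+1}\|^2\le\|u_j\|^2+4\|e_j\|^2/\tau_j^2. \tag{7}
$$

Since $\nabla G_k(\hat x_j)-c_k=\nabla G_k(\hat x_j)-\nabla G_k(a)+g$, inequality (1) gives $\sigma_j\le B\|u_j-g\|+\|g\|$. As $B\ge1$,
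$$\sigma_j^2\le2B^2\|u_j\|^2+8B^2\|g\|^2 .$$
If $\mathbb E\|u_j\|^2\le\|g\|^2/32$, Lemma C.1 now yields
$$
\frac{\mathbb E\|e_j\|^2}{\tau_j^2}\le9\eta B^2\|g\|^2=\frac{\|g\|^2}{256(J+1)}. \tag{8}
$$
By (7), (8) and induction, for all $j\le J$,
$$\mathbb E\|u_j\|^2\le\frac{\|g\|^2}{64}\Big(1+\frac j{J+1}\Big)\le\frac{\|g\|^2}{32}.$$

Finally, $\tau_J\le1/(L+\lambda)$, so $\|\nabla G(x_J)\|\le\|u_J\|+\|e_J\|/\tau_J$. Hence
$$\mathbb E\|\nabla G(x_J)\|^2\le\Big(\frac1{16}+\frac1{128}\Big)\|g\|^2\le\frac{\|g\|^2}8 .$$
Markov's inequality gives the success probability. ∎

**Accuracy of Solve.** Let $\hat z$ minimize $G$, and let $y=\mathrm{Solve}(z)$. After $J$ successes,
$$
\|\nabla G(y)\|\le2^{-J}(L+\lambda)\|z-\hat z\|\le\tfrac\lambda7\|z-\hat z\| .
$$
Strong convexity gives $\|y-\hat z\|\le\|z-\hat z\|/7$, so $\|y-z\|\ge\frac67\|z-\hat z\|$. Thus
$$
\|\nabla G(y)\|\le\tfrac\lambda6\|y-z\|. \tag{9}
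$$
Solve uses $J$ sweeps under (2), and at most $2J$ in expectation under (3).

**Proof of Theorem IV.1.** This is the argument of [17]. Let $f_i=\nabla F(y_{i+1})$. By (9),
$$\|f_i+\lambda(y_{i+1}-z_i)\|\le\lambda\|y_{i+1}-z_i\| .$$
Squaring gives $\langle f_i,y_{i+1}-z_i\rangle\le-\|f_i\|^2/(2\lambda)$. Define
$$
\Gamma_i=\frac{i(i+1)}{4\lambda},\qquad\beta_i=\frac{i+1}{2\lambda},\qquad
\Phi_i=\Gamma_i\big(F(y_i)-F^*\big)+\tfrac12\|v_i-w^*\|^2 .
$$
Then $\Gamma_{i+1}=\Gamma_i+\beta_i\ge\lambda\beta_i^2$ and $\Gamma_{i+1}z_i=\Gamma_iy_i+\beta_iv_i$. Convexity gives
$$
\Phi_{i+1}-\Phi_i\le\Gamma_{i+1}\langle f_i,y_{i+1}-z_i\rangle+\tfrac12\beta_i^2\|f_i\|^2\le0 .
$$
Consequently,
$$F(y_M)-F^*\le\frac{2\lambda}{M^2}\|y_0-w^*\|^2\le\frac\mu4\|y_0-w^*\|^2 .$$
By strong convexity, each repetition halves the squared distance to $w^*$. The last repetition therefore returns an $\varepsilon$-solution.

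It remains to count. Since $\lambda\ge\mu$, we have $J=O(\log2\kappa)$, and Solve is called $O(\sqrt{\lambda/\mu}\,\log\frac1\varepsilon)$ times.

In (a), $B\le14\sqrt\chi$. A sweep takes $(J+1)N+2=O(\sqrt\chi\,J^{3/2})$ rounds, so Solve takes $O(\sqrt\chi\,J^{5/2})$.

In (b), $B\le14\sqrt K$. A sweep takes $(J+1)N+2K=O(KJ^2)$ contacts, so Solve takes $O(KJ^3)$ in expectation. Every sweep follows the same pattern of contacts, so their order is independent of the objectives.

Substituting the two values of $\lambda$ proves both bounds. ∎

**Proof of Corollary IV.2.** Put $\lambda=\omega+\delta_\perp/\sqrt\chi$ and $G_k=F_k+\frac{\omega+\lambda}2\|\cdot-z\|^2$. Up to affine terms, these are the shifted functions regularized by $\lambda$. So (1) holds with $B\le14\sqrt\chi$, and $y=\mathrm{Solve}(z)$ satisfies (9).

By (9) and $\lambda$-strong convexity, $G(y)\le G(z)$. Also by (9), $\|\nabla F(y)\|\le\frac76(\omega+\lambda)\|y-z\|$. Hence
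$$
F(z)-F(y)\ge\frac{\omega+\lambda}2\|y-z\|^2\ge\frac{\|\nabla F(y)\|^2}{6\lambda}.
$$
Iterating $z\leftarrow\mathrm{Solve}(z)$ reaches $\|\nabla F\|\le\varepsilon$ within $1+6\lambda\Delta/\varepsilon^2$ calls. Each call takes $O(\sqrt\chi\,J^{5/2})$ rounds. ∎

### D. Proof of Theorem IV.3

**A dual polynomial.** Write $m=\chi$. Nisan and Szegedy [18] proved that there is an absolute $c_0>0$ such that every real polynomial within $1/3$ of $\mathbf 1[\xi=0]$ on $\{0,1\}^m$ has degree at least $c_0\sqrt m$.

By linear programming duality, there are an integer $D\ge\max(2,c_0\sqrt m)$ and a function $\psi:\{0,1\}^m\to\mathbb R$ with
$$
\sum_\xi|\psi(\xi)|=1,\qquad\psi(0)\ge\tfrac14,\qquad\sum_\xi\psi(\xi)P(\xi)=0\ \text{ whenever }\deg P<D .
$$
If $c_0\sqrt m\le2$, simply take $D=2$ and $\psi=\frac14(-1)^{\xi_1+\xi_2}$ on the face $\xi_3=\dots=\xi_m=0$, with $\psi=0$ elsewhere.

In $\mathcal G=\mathbb R^{\{0,1\}^m}$, define the unit vectors $p=\sqrt{|\psi|}$ and $q=\operatorname{sgn}(\psi)\,p$. Let $X_i$ denote multiplication by $\xi_i$, let $|\xi|=\sum_i\xi_i$, and let $\mathcal P_t=\{Pp:\deg P\le t\}$. We use two facts:

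- $q\perp\mathcal P_{D-1}$, and in particular $q\perp p$.
- $\mathcal P_t+X_i\mathcal P_t$ is invariant under $X_i$ and lies in $\mathcal P_{t+1}$.

Give $K/m$ clients each type $i\in\{1,\dots,m\}$.

**Part (a), commuting instance.** A client of type $i$ holds
$$
F_k(w)=\tfrac\mu2\langle w,(I+20mX_i)w\rangle-\mu\langle p,w\rangle .
$$
Then $H=\mu\operatorname{diag}(1+20|\xi|)$. Assumption A holds, and $\delta_\perp=0$.

By induction, the server's span lies in $\mathcal P_t$ after $t$ rounds. So any output $w$ produced in fewer than $D$ rounds has $\langle q,w\rangle=0$. On the other hand, $\|w^*\|\le1$ and
$$
\langle q,w^*\rangle=\sum_\xi\frac{\psi(\xi)}{1+20|\xi|}\ge\frac14-\frac34\cdot\frac1{21}=\frac3{14}.
$$
Thus $F(w)-F^*\ge\frac\mu2\big(\frac3{14}\big)^2>\frac\mu{50}\|w^*\|^2$. This gives the term $\sqrt\chi$.

**Part (a), chained instance.** Let $n=\lfloor(\delta_0/(336\sqrt m\,\mu))^{1/2}\rfloor$. If $n<2$, then $m^{1/4}\sqrt{\delta_0/\mu}=O(\sqrt m)$, and the first instance suffices. Otherwise put $\nu=24\mu n^2$. On $w=(w_1,\dots,w_n)\in\mathcal G^n$, a client of type $i$ holds
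$$
\begin{aligned}
F_k(w)={}&\frac\mu2\|w\|^2+\frac{m\nu}2\sum_{b=1}^n\|X_iw_b\|^2\\
&+\frac\nu2\Big[(1-\langle p,w_1\rangle)^2+\sum_{b=1}^{n-1}\big(\langle q,w_b\rangle-\langle p,w_{b+1}\rangle\big)^2\Big].
\end{aligned}
$$

*Parameters.* The bracket contains $n$ links. Their defining vectors are mutually orthogonal and have squared norm at most 2, so the last term has Hessian of norm at most $2\nu$. The other terms have commuting Hessians. Hence
$$H_k\preceq mH,\qquad \mu I\preceq H\preceq\big(\mu+(m+2)\nu\big)I\preceq LI .$$
Proposition III.1(b) gives $\delta_\perp\le14\sqrt m\,\nu\le\delta_0$.

*Progress per round.* Let $\mathcal V_{b,t}=\mathcal G^{b-1}\times\mathcal P_t\times\{0\}^{n-b}$. Suppose the server's span lies in $\mathcal V_{b,t}$ with $t\le D-2$. For a client of type $i$, consider
$$\mathcal W=\mathcal G^{b-1}\times(\mathcal P_t+X_i\mathcal P_t)\times\{0\}^{n-b}.$$
This subspace is invariant under $X_i$ and contains the first $b$ link vectors. It is orthogonal to the other link vectors, because $q\perp\mathcal P_{t+1}$. So $\nabla F_k$ maps $\mathcal W$ into itself, and the next span lies in $\mathcal V_{b,t+1}$.

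Since $\mathcal V_{b,D-1}\subseteq\mathcal V_{b+1,0}$, any output produced within $(n-1)(D-1)$ rounds has $w_n=0$.

*Error.* If $w_n=0$, then
$$
1=(1-\langle p,w_1\rangle)+\sum_{b<n}\big(\langle q,w_b\rangle-\langle p,w_{b+1}\rangle\big)+\sum_{b<n}\langle p-q,w_b\rangle .
$$
The vector $p-q$ vanishes at $\xi=0$ and has squared norm 2. Therefore
$$\langle p-q,w_b\rangle^2\le2\sum_\xi|\xi|\,w_b(\xi)^2 .$$
By Cauchy–Schwarz, $1\le3n\cdot2F(w)/\nu$. That is, $F(w)\ge4\mu n$.

Now let every block equal the indicator of $\xi=0$ divided by $p(0)$. All terms of $F$ vanish except the first, so $F^*\le2\mu n$. Consequently,
$$F(w)-F^*\ge2\mu n\ge F^*\ge\tfrac\mu2\|w^*\|^2,$$
and $w$ is not a $\frac1{50}$-solution. Finally,
$$(n-1)(D-1)\ge nD/4=\Omega\big(m^{1/4}\sqrt{\delta_0/\mu}\big).$$
Taking the harder of the two instances proves (a).

**Part (b).** This is a standard hidden chain [6], [20], included for completeness. Let
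$$n=\max\Big\{1,\big\lfloor(\delta_0/(6\sqrt K\mu))^{1/2}\big\rfloor\Big\},\qquad\nu=2\mu n^2 .$$
On $\mathbb R^n$, define links $\ell_1=1-w_1$ and $\ell_b=w_{b-1}-w_b$ for $2\le b\le n$. Split the clients into two groups, each of size at least $\lfloor K/2\rfloor$. Give link $b$ an independent uniform owner $o_b$, drawn from the first group for odd $b$ and from the second for even $b$. Set
$$
F_k(w)=\frac\mu2\|w\|^2+\frac{K\nu}2\sum_{b:\,o_b=k}\ell_b^2 .
$$

We have $H-\mu I\preceq4\nu I$, so Assumption A holds. If $n=1$, then $\delta_\perp=0$. Otherwise, each client's links have disjoint supports, which gives $(H_k-\mu I)^2\preceq2K\nu(H_k-\mu I)$. Hence $\delta_\perp\le\sqrt{8K}\,\nu\le\delta_0$.

Fix the order of contacts. Let $t_0=0$, and let $t_b$ be the first contact with $o_b$ after $t_{b-1}$. No client owns two consecutive links. By induction, before time $t_b$ the server's span is supported on the first $b-1$ coordinates.

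Given the earlier owners, the probability that $t_b-t_{b-1}\le K/12$ is at most $(K/12)/\lfloor K/2\rfloor\le1/4$. By Markov's inequality, with probability at least $1/2$, at most $n/2$ of the waits are this short. In that case $t_n>nK/24$. Averaging over the order of contacts gives a fixed choice of owners with the same guarantee.

Before time $t_n$, every output has $w_n=0$. Then $\sum_b\ell_b=1$, so $F(w)\ge\nu/(2n)=\mu n$. The all-ones vector gives $F^*\le\mu n/2$. As in part (a), $w$ is not a $\frac1{50}$-solution. Since $nK=\Omega(K+K^{3/4}\sqrt{\delta_0/\mu})$, this proves (b). ∎

## References

[1] L. Yuan, Y. Yang, D. Guo, P. Richtárik, and Z. Lin, "SpecGradFilter: A spectral gradient filtering framework for taming federated heterogeneity," arXiv:2607.04189, 2026.

[2] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

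[3] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari, "Optimal gradient sliding and its application to optimal distributed optimization under similarity," NeurIPS, 2022.

[4] X. Jiang, A. Rodomanov, and S. U. Stich, "Stabilized proximal-point methods for federated optimization," arXiv:2407.07084, 2024.

[5] A. Khaled and C. Jin, "Faster federated optimization under second-order similarity," ICLR, 2023.

[6] D. Lin, Y. Han, H. Ye, and Z. Zhang, "Stochastic distributed optimization under average second-order similarity: Algorithms and analysis," NeurIPS, 2023.

[7] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[8] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich, "SCAFFOLD under Hessian similarity: Sharp convergence rates," arXiv:2610.35663, 2026.

[9] T. Li et al., "Federated optimization in heterogeneous networks," MLSys, 2020.

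[10] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié, "Statistically preconditioned accelerated gradient method for distributed optimization," ICML, 2020.

[11] M. Wang, "Faster to the wrong answer: The price of local updates in federated optimization," arXiv:2611.24057, 2026.

[12] D. W. Peaceman and H. H. Rachford, "The numerical solution of parabolic and elliptic differential equations," *J. SIAM*, 1955; E. L. Wachspress, "Optimum alternating-direction-implicit iteration parameters for a model problem," *J. SIAM*, 1962.

[13] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, "Big-step-little-step: Efficient gradient methods for objectives with multiple scales," COLT, 2022.

[14] D. A. E. Acar et al., "Federated learning based on dynamic regularization," ICLR, 2021.

[15] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, 2011; D. Davis and W. Yin, "A three-operator splitting scheme and its optimization applications," *Set-Valued Var. Anal.*, 2017.

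[16] Z. Allen-Zhu, "How to make the gradients small stochastically," NeurIPS, 2018.

[17] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, 2013.

[18] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Comput. Complexity*, 1994.

[19] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, "Quantum lower bounds by polynomials," *J. ACM*, 2001.

[20] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

[21] G. Da Prato and P. Grisvard, "Sommes d'opérateurs linéaires et équations différentielles opérationnelles," *J. Math. Pures Appl.*, 1975.

[22] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, 1970.
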